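# Identifying Network-Specific Spillover Effects without Observing the Other Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a treatment can spill over through two networks and only one is measured, the effect specific to the measured network is confounded even under randomization. The standard remedy is sensitivity analysis. We show that repeating the experiment on the same subjects removes the confounding. This requires no sensitivity parameter, no data on the hidden ties, and no similarity of outcomes across people or experiments. We also determine the cost. With bounded degrees, $N$ subjects, $R$ experiments, and a survey of the hidden ties of $m\ge0$ subjects, the minimax error over all adaptive designs and estimators has order $\{(m+1)R\}^{-1/2}$. It does not depend on $N$. If outcome distributions are stable over time and there is no survey, the order is $R^{-1}+(R\log N)^{-1/2}$. Staggered rollouts, however long, never identify the effect. The rates follow from a general classification: when each subject has an unknown exposure mapping from a finite menu, exactly three rates are possible, and a linear-algebra check tells which applies. We also construct finite-sample confidence intervals that allow hidden networks of any density.

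## 1 Introduction

Experiments on connected people are used to learn how influence travels. A message shown to some users of an online platform may reach their friends on the platform or over dinner. Egami (2021) formalized the distinction with the *average network-specific spillover effect* (ANSE), the effect of changing exposure in one network while exposure in the other is held fixed. He showed that the usual estimator is biased when the second network is unobserved, because friends common to both networks move both exposures. He then proposed sensitivity analyses in which the researcher posits the overlap and the strength of the hidden channel.

This leaves a basic question open. Can an experiment reveal which network carries the effect without those inputs, and if so, at what cost? We answer it within Egami's outcome model. The ANSE can be learned by rerandomizing treatment among the same subjects, provided the two neighborhoods are not nested. For bounded degrees, the best attainable root mean squared error is as follows.

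| Setting | Order of minimax error |
|---|---|
| Second network fully observed | $(NR)^{-1/2}$ |
| Hidden ties of $m\ge 0$ subjects surveyed | $\{(m+1)R\}^{-1/2}$ |
| No survey, stable outcome distributions | $R^{-1}+(R\log N)^{-1/2}$ |
| No survey, treatment never withdrawn | $1$ |

In the worst case, all the unsurveyed subjects together are worth about one surveyed subject. Even so, their ANSE is consistently estimable as $R$ grows.

Section 2 sets up repeated experiments. Section 3 classifies linear causal contrasts under subject-specific uncertainty about the exposure mapping. Section 4 places the ANSE in the middle class, constructs confidence intervals, and shows that rollouts fail.

We build on the exposure-mapping framework (Hudgens and Halloran 2008; Aronow and Samii 2017). Direct and total effects can be estimated without the network (Sävje, Aronow and Hudgens 2021; Yu et al. 2022; Cortez, Eichhorn and Yu 2022), but these effects do not separate channels. For misspecified networks, Weinstein and Nevo (2023) give an estimator that is unbiased if one of several candidate networks is correct, and Schröder et al. (2026) give sharp bounds within a sensitivity model. Gao et al. (2026) prove an impossibility result for testing exposure mappings. The minimax theories of Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026) assume a correctly specified exposure mapping. De Paula, Rasul and Souza (2025) recover one network from panel data under a linear model. To our knowledge, no earlier work identifies the ANSE nonparametrically with the second network hidden, or derives the rates above.

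Several tools come from elsewhere. Theorem 2 adapts polynomial approximation and moment matching from nonsmooth functional estimation (Lepski, Nemirovski and Spokoiny 1999; Cai and Low 2011). Its rate has the same form as the rate for learning binomial mixtures (Tian, Kong and Valiant 2017; Vinayak et al. 2019). The survey correction is the difference estimator (Särndal, Swensson and Wretman 1992). Theorem 6 rests on the live-edge representation of threshold models (Kempe, Kleinberg and Tardos 2003).

## 2 Spillover Effects in Repeated Experiments

Our running example is a platform that tests many messages on the same users. It knows their online friends but not their offline friends.

### 2.1 The Setup

There are $N$ units and $R$ experiments. Experiment $r$ assigns $T_r\in\{0,1\}^N$ and reveals $Y_{ir}=Y_{ir}(T_r)$, where the potential outcomes $Y_{ir}(t)\in[0,1]$ are fixed. Unit $i$ has an observed neighborhood $G_i$ of size $n_i$ and a hidden neighborhood $U_i$. Neither contains $i$, and ties may be directed. We write $|t_A|=\sum_{j\in A}t_j$.

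**Assumption 1 (Stratified Interference).** For all $i$, $r$ and $t$,
$$Y_{ir}(t)=f_{ir}\big(t_i,\,|t_{G_i}|,\,|t_{U_i}|\big).$$

The functions $f_{ir}$ take values in $[0,1]$ and are otherwise arbitrary. A user may react to online friends for one message and to offline friends for the next. Only the networks are shared across experiments.

### 2.2 Causal Quantity of Interest

Fix an own treatment $d$ and counts $0\le g^L<g^H<n_i$. The counts may depend on $i$.

**Definition 1 (ANSE).** Let $\Pr_{1/2}$ denote independent fair-coin assignment, and put
$$\tau_{ir}=\sum_u\{f_{ir}(d,g^H,u)-f_{ir}(d,g^L,u)\}\,\Pr\nolimits_{1/2}\big(|T_{U_i}|=u\ \big|\ |T_{G_i}|=g^L\big).$$
Let $\tau_i=R^{-1}\sum_r\tau_{ir}$. The ANSE is $\tau=N^{-1}\sum_i\tau_i$.

This is Egami's estimand under the Bernoulli(1/2) design, averaged over experiments. The design actually used may differ.

**Assumption 2 (Non-Nested Neighborhoods).** For all $i$:

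(a) $|G_i\setminus U_i|\ge g^H$;

(b) $U_i$ is empty or has an element outside $G_i$.

Part (a) is Egami's support condition, which makes the estimand well defined. Part (b) says that anyone with offline friends has at least one who is not an online friend.

### 2.3 Designs and Risk

A *strategy* chooses each $T_r$ as a randomized function of the data seen so far. It may also survey up to $m$ units, chosen adaptively at any time, and a survey reveals $U_i$. It ends by reporting $\hat\tau$. The *minimax risk* is
$$\mathcal R=\inf_{\text{strategies}}\ \sup_{\text{populations}}\ \{\mathbb E(\hat\tau-\tau)^2\}^{1/2}.$$

We also consider *stable outcomes*. Here the networks are fixed, while the functions $Y_{ir}(\cdot)$ are random, independent across $(i,r)$, and have a distribution that may depend on $i$ but not on $r$. The expectation then includes this randomness, and we write $\mathcal R^{\rm st}$ for the risk.

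## 3 Three Minimax Rates

### 3.1 Unknown Exposure Mappings

We first study a general problem. Suppose the outcomes of unit $i$ depend only on the treatments in a known set $L_i$. Each $L_i$ has at most $\Delta$ elements, and each unit belongs to at most $\Delta$ of these sets. We view $Y_{ir}(\cdot)$ as a vector $y_{ir}\in[0,1]^{\mathcal X}$, where $\mathcal X=\{0,1\}^{L_i}$.

Each unit has a known finite *menu*. A candidate $s$ on the menu specifies two things.

- An exposure mapping on $\mathcal X$. We write $V_s$ for the space of real functions of this exposure.
- A contrast $\ell_s(y)=\sum_a c_s(a)\,y(a)$ for $y\in V_s$, where $y(a)$ is the value at exposure level $a$. The coefficients sum to zero and are not all zero.

Unit $i$ has an unknown candidate $s_i$, with $y_{ir}\in V_{s_i}$ for all $r$. Its effects are $\tau_{ir}=\ell_{s_i}(y_{ir})$, which we average as before. A survey reveals $s_i$. All menus come from a fixed finite collection. In this section, $\asymp$ means equality up to constants depending only on that collection and $\Delta$.

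**Definition 2 (Types).** A menu is of

- *Type I* if one linear functional on $\mathbb R^{\mathcal X}$ agrees with $\ell_s$ on $V_s$ for every $s$;
- *Type II* if it is not of Type I, but $\ell_s=\ell_{s'}$ on $V_s\cap V_{s'}$ for every pair $s,s'$;
- *Type III* otherwise.

**Theorem 1 (Three Rates).** *Suppose all menus have the same type. For all $N,R\ge1$ and $0\le m\le N$,*
$$\mathcal R\asymp\begin{cases}(NR)^{-1/2}&\text{for Type I},\\[2pt] \{(m+1)R\}^{-1/2}&\text{for Type II},\\[2pt] (m+1)^{-1/2}&\text{for Type III, provided } m\le N/2.\end{cases}$$
*The Bernoulli(1/2) design with a simple random survey attains each rate.*

The proof is in Appendix B. The theorem says which resource to buy.

For Type I, more subjects help and a survey does not improve the rate. This type contains every effect defined directly by a comparison of assignments, such as treating everyone versus no one.

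For Type III, two candidates explain the same potential outcomes and disagree about the effect. Only a survey helps.

For Type II, each person's potential outcomes determine that person's effect, but not linearly. Averaging over people then destroys the information needed. The proof constructs two random populations whose data have *exactly* the same distribution under every strategy without a survey, and whose expected effects differ by order $R^{-1/2}$.

### 3.2 Stable Outcomes

One might suspect that the Type II rate is an artifact of outcomes that change freely between experiments. Stability helps, but only a little.

**Theorem 2 (Stable Outcomes).** *If all menus are of Type II and $m=0$, then for all $N,R\ge1$,*
$$\mathcal R^{\rm st}\asymp\frac1R+\frac1{\sqrt{R\log(N+1)}}.$$

The proof is in Appendix C. Additional subjects now help logarithmically, and they stop helping once $\log N$ reaches order $R$.

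## 4 Learning the Network-Specific Effect

We return to the ANSE. Hidden friends may now be anywhere in the population, so no sets $L_i$ are known.

### 4.1 Identification and Minimax Rate

**Theorem 3 (Identification).** *Fix a unit and an experiment. If $(U,f)$ and $(U',f')$ satisfy Assumptions 1 and 2 and generate the same function $t\mapsto Y(t)$, then they give the same value of $\tau_{ir}$.*

The proof is in Appendix D, and its idea is simple. Hold the number of treated online friends fixed, and shuffle which of them are treated. Only the offline channel can react. If nothing changes, there is no confounding. Otherwise the pattern of changes splits the online friends into two groups, one of which is the overlap. Treating more people outside the online neighborhood raises offline exposure, and the direction of the response shows which group it is.

**Theorem 4 (Minimax Rate for the ANSE).** *Let the observed network have in- and out-degrees at most $\Delta$, with $N\ge2\Delta+2$. Consider all populations that satisfy Assumptions 1 and 2 and whose hidden network has in- and out-degrees at most $D$, where $D\ge\Delta+1$. Up to constants depending only on $\Delta$ and $D$,*
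$$\mathcal R\asymp\frac1{\sqrt{(m+1)R}}\quad(0\le m\le N),\qquad\qquad \mathcal R^{\rm st}\asymp\frac1R+\frac1{\sqrt{R\log N}}\quad(m=0).$$

The proof is in Appendix E. The optimal designs are Bernoulli designs whose treatment probability varies across experiments. They do not need to locate anyone's hidden friends in the population. The first formula also gives the value of a supplementary survey, a question raised in Egami's conclusion.

Two conditions deserve comment. In both examples below, $G=\{1,2\}$, $g^L=0$ and $g^H=1$.

First, Assumption 2(b) cannot be dropped. The outcome $Y=t_1$ equals $u$ if $U=\{1\}$, and equals $g-u$ if $U=\{2\}$, where $g=|t_G|$ and $u=|t_U|$. The effects are $0$ and $1$.

Second, the fair coin in Definition 1 matters. Let $Y=\mathbf 1\{t_1+t_2=1,\ t_1=t_3\}$, and use reference probability $p$. The effect is $1-p$ if $U=\{1,3\}$, and $p$ if $U=\{2,3\}$. This obstruction needs two candidate overlaps that are complements in $G$. If $n_i\ge3$ and $|G_i\cap U_i|<n_i/2$ is assumed, that case never arises, and the proofs of Theorems 3 and 4 apply to any reference probability in $(0,1)$.

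### 4.2 Confidence Intervals for Hidden Networks of Any Density

The next result needs no degree bound, and it uses the ordinary Bernoulli design. For $S\subset G_i$ with $|G_i\setminus S|\ge g^H$, and $x\in\{0,1\}^{G_i}$ with $|x|=g^H$, define
$$w_S(x)=\frac{\Pr_{1/2}(|T_S|=|x_S|\mid |T_{G_i}|=g^L)}{\Pr_{1/2}(|T_S|=|x_S|\mid |T_{G_i}|=g^H)}.$$
These are the weights one would use if the overlap were known to be $S$. Let $\kappa_i^2$ be the largest mean of $w_S^2$ over such $S$, for uniform $x$. Let $\pi_i$ be the smaller of the probabilities $\Pr_{1/2}(T_i=d,|T_{G_i}|=g)$ for $g\in\{g^L,g^H\}$.

**Theorem 5 (Confidence Interval).** *Under Assumptions 1 and 2, run $R$ independent Bernoulli(1/2) experiments and no survey. For each $\alpha\in(0,1)$ there is an interval that covers $\tau$ with probability at least $1-\alpha$ and whose length is always at most*
$$\frac CN\sum_{i=1}^N\kappa_i\sqrt{\frac{n_i\{n_i+\log(N/\alpha)\}}{R\,\pi_i}},$$
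*where $C$ is a universal constant.*

Appendix F gives the construction and proof. The bound involves no feature of the hidden network, so hubs, dense ties and strong dependence between outcomes are all allowed. When $g^H=g^L+1$, we have $w_S\le n_i$ and hence $\kappa_i^2\le n_i$. For adjacent counts near $n_i/2$, the number of experiments needed is therefore polynomial in the observed degree and in $\log N$.

The proof uses independence across experiments only through Bernstein's inequality, which can be replaced by its martingale version (Freedman 1975). The theorem therefore also holds when $f_{ir}$ depends on earlier assignments, with $\tau$ evaluated along the realized history.

### 4.3 Staggered Rollouts

A common way to repeat an experiment is to expand the treated group gradually. This does not work for the ANSE.

**Theorem 6 (Rollouts Fail).** *In the setting of Theorem 4 with $m=0$, consider strategies with $T_1\le\dots\le T_R$ coordinatewise. For every $N$ and $R$, each such strategy has worst-case risk at least*
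$$\frac1{4N}\sum_{i=1}^N\frac{g^H-g^L}{n_i},$$
*even if potential outcomes are identical in all experiments.*

The proof is in Appendix G. During a rollout, a user who follows one particular friend looks exactly like a user who waits until enough online friends are treated. They can be told apart only if treatment is withdrawn. The case $R=1$ shows that no design or estimator removes the confounding in a single experiment.

## 5 Concluding Remarks

Confounding by an unobserved network is permanent in one experiment or a rollout, and it disappears under repeated rerandomization. The precision attainable is set by the number of experiments and the number of surveyed subjects, rather than by the size of the population. The same holds for every Type II contrast.

Several questions remain. First, our matching bounds treat degrees as constants, and the sharp dependence on degree is open. Second, the lower bounds use directed hidden ties. The upper bounds cover undirected networks, but reciprocity may carry extra information. Third, the interval in Theorem 5 searches over overlaps and is practical only for small observed degrees. Finally, treatments that cannot be withdrawn, and cannot be varied across separate messages, still call for a survey or for sensitivity analysis.

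---

# Supplementary Appendix

Constants $c,C>0$ may change from line to line. They never depend on $N$, $R$ or $m$. Bars denote averages over experiments.

## A Preliminary Lemmas

**Lemma 1 (Extension).** *Let $\ell_s$ be linear functionals on finitely many subspaces $W_s\subset\mathbb R^q$, agreeing on all pairwise intersections. Then some Lipschitz $\psi:\mathbb R^q\to\mathbb R$ equals $\ell_s$ on every $W_s$.*

*Proof.* On $W_s\times W_{s'}$, the linear map $\ell_s(w)-\ell_{s'}(w')$ vanishes whenever $w-w'=0$. It is therefore a linear function of $w-w'$, so $|\ell_s(w)-\ell_{s'}(w')|\le C\|w-w'\|$. Take
$$\psi(z)=\min_s\inf_{w\in W_s}\{\ell_s(w)+C\|z-w\|\}.\qquad\square$$

**Lemma 2 (Survey).** *Suppose a design provides estimators $\tilde\tau_i$, computed without a survey, with $\mathbb E(\tilde\tau_i-\tau_i)^2\le\epsilon^2$. Suppose it also provides estimators $\hat\tau_i$, computable once $i$ is surveyed, with*
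$$\mathbb E(\hat\tau_i-\tau_i)^2\le \frac CR,\qquad \mathbb E\Big(\frac1N\sum_i\hat\tau_i-\tau\Big)^2\le \frac C{NR}.$$
*Then $\mathcal R^2\le C(\epsilon^2+1/R)/(m+1)$.*

*Proof.* For $m=0$, average the $\tilde\tau_i$. Otherwise survey a simple random sample $M$ of size $m$ and report
$$\frac1N\sum_i\tilde\tau_i+\frac1m\sum_{i\in M}(\hat\tau_i-\tilde\tau_i).$$
Given the experimental data, this has mean $N^{-1}\sum_i\hat\tau_i$ and variance at most $(mN)^{-1}\sum_i(\hat\tau_i-\tilde\tau_i)^2$. Take expectations. $\square$

**Lemma 3 (Two Priors).** *Suppose that, for a given strategy, two priors yield data distributions within total variation $1/2$. Suppose the prior means of $\tau$ differ by at least $\gamma$, and both prior variances are at most $\gamma^2/128$. Then the strategy has worst-case risk at least $\gamma/12$.*

*Proof.* Under one of the priors, $\hat\tau$ falls on the wrong side of the midpoint of the two means with probability at least $1/4$. By Chebyshev's inequality, $\tau$ is within $\gamma/4$ of its mean with probability at least $7/8$. Thus $|\hat\tau-\tau|\ge\gamma/4$ with probability at least $1/8$. $\square$

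We use the following *factorization* repeatedly. Suppose units are independent under a prior. The probability of a data record is then the product of the strategy's own randomization probabilities and one factor for each unit. That factor is the prior probability of the unit's survey answer, if any, and of its observed outcomes at the realized assignments. This holds for adaptive strategies.

Call two finitely supported distributions $Q_0,Q_1$ of $(s_i,y_{i1},\dots,y_{iR})$ *twins* if, for all $x_1,\dots,x_R\in\mathcal X$, they give the same distribution to $(y_{i1}(x_1),\dots,y_{iR}(x_R))$.

**Lemma 4 (Twins).** *Suppose each unit has twins with $\mathbb E_1\tau_i-\mathbb E_0\tau_i\ge\gamma$ and $\mathbb E_b\tau_i^2\le C\gamma^2$ for $b=0,1$. Then there is $c'>0$ such that $\mathcal R\ge c\gamma/\sqrt{m+1}$ whenever $m+1\le c'N$.*

*Proof.* Draw independent labels $b_i\sim\text{Bernoulli}(\eta)$, and draw unit $i$ from $Q_{b_i}$. Compare $\eta=1/2$ with $\eta=1/2+\delta$, where $\delta=1/(4\sqrt{m+1})$. Let a survey reveal $b_i$ and the unit's entire draw, which can only help the strategy.

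By the factorization, unsurveyed units cancel from the likelihood ratio. The ratio is therefore $\prod_{i\in M}\{1+2\delta(2b_i-1)\}$, where $M$ is the surveyed set. Under $\eta=1/2$, each newly revealed label is a fair coin given the past, again by the twin property. The $\chi^2$ divergence is thus at most $(1+4\delta^2)^m-1\le e^{1/4}-1$, and the total variation is below $1/2$.

The means of $\tau$ differ by at least $\delta\gamma$, and its variances are at most $C\gamma^2/N$. Lemma 3 applies when $m+1\le c'N$. $\square$

## B Proof of Theorem 1

### B.1 Upper Bounds

Use independent Bernoulli(1/2) assignments, and put
$$Z_{ir}(x)=2^{|L_i|}\,\mathbf 1\{T_{r,L_i}=x\}\,Y_{ir}.$$
These vectors are bounded, have mean $y_{ir}$, and are independent across $r$. Units $i$ and $j$ are independent unless $L_i\cap L_j\neq\emptyset$, which happens for at most $\Delta^2$ units $j$.

Extend each $\ell_s$ linearly to $\mathbb R^{\mathcal X}$. Then $\hat\tau_i=\ell_{s_i}(\bar Z_i)$ satisfies the conditions of Lemma 2.

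For Type I, use the common extension. Then $\hat\tau_i$ needs no survey, and its average has risk at most $C(NR)^{-1/2}$.

For Type II, take $\tilde\tau_i=\psi_i(\bar Z_i)$ with $\psi_i$ from Lemma 1. Since $\bar y_i\in V_{s_i}$, we have $\psi_i(\bar y_i)=\tau_i$. Hence Lemma 2 applies with $\epsilon^2=C/R$.

For Type III, apply Lemma 2 with $\tilde\tau_i=0$.

### B.2 Lower Bounds

*All types.* Fix the $s_i$. Let the potential outcomes at all exposure levels, for all $(i,r)$, be independent fair coins. Each contrast involves at least two levels, and at most one is observed for each $(i,r)$. By the factorization, the unobserved coins remain independent and fair given the data. The posterior variance of $\tau$ is therefore at least $c/(NR)$, so
$$\mathcal R\ge c(NR)^{-1/2}.\tag{A1}$$

*Type II.* We use only that the menu is not of Type I. This implies that there are $v_s\in V_s$ with
$$\sum_s v_s=0,\qquad \sum_s\ell_s(v_s)\ne0.\tag{A2}$$
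Indeed, otherwise $\sum_s v_s\mapsto\sum_s\ell_s(v_s)$ would be a well-defined common linear extension. Rescale so that $\|v_s\|_\infty\le1/2$ and the average $a$ of $\ell_s(v_s)$ over the menu is positive.

For $\xi\in\{\pm1\}^R$, let $A=\sum_r\xi_r$, and let $\mathbb E_*$ denote uniform expectation. Define probability distributions
$$\nu_1(\xi)=\frac{2^{1-R}\max(A,0)}{\mathbb E_*|A|},\qquad \nu_0(\xi)=\frac{2^{1-R}\max(-A,0)}{\mathbb E_*|A|}.$$
Their difference is proportional to $A$. Hence, for $I\subset\{1,\dots,R\}$,
$$\int\prod_{r\in I}\xi_r\,d(\nu_1-\nu_0)=\frac{2}{\mathbb E_*|A|}\,\mathbf 1\{|I|=1\}.\tag{A3}$$

To define $Q_b$, independently draw $s$ uniformly from the menu, $\xi\sim\nu_b$, and $\zeta_1,\dots,\zeta_R$ uniformly from $[0,1]$. Put
$$y_r(x)=\mathbf 1\{\zeta_r\le\tfrac12+\xi_rv_s(x)\}.$$
This is a function of the exposure under $s$, so $y_r\in V_s$.

Code an outcome sequence as $z\in\{\pm1\}^R$. Its probability at $x_1,\dots,x_R$ is
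$$\mathbb E\prod_r\{\tfrac12+z_r\xi_rv_s(x_r)\}.$$
Expand the product. By (A3), only the terms of degree one in $\xi$ can differ between $Q_0$ and $Q_1$. These terms vanish because $v_s(x_r)$ averages to zero over $s$. So $Q_0$ and $Q_1$ are twins.

Given $(s,\xi)$, the effect $\tau_i$ has mean $\ell_s(v_s)A/R$ and variance at most $C/R$. Thus
$$\mathbb E_1\tau_i-\mathbb E_0\tau_i=\frac{2a}{\mathbb E_*|A|}\ge \frac{2a}{\sqrt R}.$$
Also $\mathbb E_bA^2=\mathbb E_*|A|^3/\mathbb E_*|A|\le CR$ by Khintchine's inequalities, so $\mathbb E_b\tau_i^2\le C/R$. Lemma 4 gives the claim for $m+1\le c'N$, and (A1) gives it for larger $m$.

*Type III.* Choose $v\in V_s\cap V_{s'}$ with $\|v\|_\infty\le1/2$ and $\ell_{s'}(v)>\ell_s(v)$. Let $y_r=1/2+v$ for all $r$, with candidate $s$ under $Q_0$ and $s'$ under $Q_1$. These are twins with a constant gap, so Lemma 4 covers $m+1\le c'N$.

For the remaining $m\le N/2$, use independent fair labels. At least $N/2$ of them remain independent and fair given the data. The posterior variance of $\tau$ is then at least $c/N$, which suffices. $\square$

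## C Proof of Theorem 2

### C.1 Upper Bound

**Lemma 5.** *Suppose each unit supplies $R$ independent, identically distributed vectors $Z_{ir}$ in a fixed bounded subset of $\mathbb R^q$, with mean $\theta_i$. Suppose each unit's sequence is independent of that of unit $j$ for all but $C$ units $j$. Let the functions $\psi_i$ be known and $C$-Lipschitz. Then $N^{-1}\sum_i\psi_i(\theta_i)$ can be estimated with root mean squared error at most $C[R^{-1}+\{R\log(N+1)\}^{-1/2}]$.*

*Proof.* Rescale so that $Z_{ir}\in[0,1]^q$, and drop the index $i$. Split the sample into $q+1$ blocks of size $n=\lfloor R/(q+1)\rfloor$. The claim is trivial if $n=0$. Fix an integer $1\le K\le n$ and a large constant $A\ge q$.

Let $\tilde\theta$ be the mean of the first block. Put $\omega=\sqrt{AK/n}$ and $z=(\theta-\tilde\theta)/\omega$. Hoeffding's inequality gives $\Pr(\|z\|_\infty>x)\le2q\,e^{-2AKx^2}$. Integrating this tail gives
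$$\mathbb E\,e^{qK\|z\|_\infty^2}\le1+2q.$$

The function $\chi(v)=\{\psi(\tilde\theta+\omega v)-\psi(\tilde\theta)\}/\omega$ is $C$-Lipschitz and vanishes at zero. Jackson's theorem (DeVore and Lorentz 1993), applied in each coordinate, gives a polynomial $P$ of degree at most $K$ in each variable with $|P-\chi|\le C/K$ on $[-1,1]^q$. Expanding $P$ in Chebyshev polynomials shows that its absolute coefficients sum to at most $C_1^K$, where $C_1$ does not depend on $A$.

Let $e_j$ denote the $j$th elementary symmetric polynomial. Estimate $z_k^j$ by $\binom nj^{-1}e_j$ of the variables $(Z_{r,k}-\tilde\theta_k)/\omega$, with $r$ in block $k+1$. Given $\tilde\theta$, this estimator is unbiased. By its orthogonal expansion in the centered variables, its second moment is at most
$$\sum_{h=0}^j\frac{\binom jh^2}{\binom nh}\,z_k^{2(j-h)}\,\omega^{-2h}\le\Big(z_k^2+\frac{K}{n\omega^2}\Big)^j\le e^{Kz_k^2},$$
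where we used $\binom jh/\binom nh\le(K/n)^h$.

Multiplying across the independent blocks gives a conditionally unbiased estimator $\hat P$ of $P(z)$. It satisfies
$$\mathbb E[\{\hat P-\chi(z)\}^2\mid\tilde\theta]\le C_2^{2K}e^{qK\|z\|_\infty^2},$$
with $C_2$ independent of $A$.

Put $\hat\psi=\psi(\tilde\theta)+\omega\hat P$, so that $\hat\psi-\psi(\theta)=\omega\{\hat P-\chi(z)\}$. To bound the bias, split according to whether $\|z\|_\infty\le1$, and use Cauchy–Schwarz on the complement. For $A$ large, the bias is at most
$$C\omega\big(K^{-1}+C_2^Ke^{-AK}\big)\le C(RK)^{-1/2}.$$
The mean squared error of $\hat\psi$ is at most $C_3^K/R$.

The average over units thus has mean squared error at most $C/(RK)+C\,C_3^K/(NR)$. Take $K=\max\{1,\min(n,\lfloor c\log N\rfloor)\}$ with $c$ small enough that $C_3^{c\log N}\le\sqrt N$. $\square$

Apply Lemma 5 to the vectors $Z_{ir}$ of Appendix B.1, with $\psi_i$ from Lemma 1. Here $\psi_i(\theta_i)=\mathbb E\tau_i$ and $\operatorname{Var}(\tau)\le C/(NR)$. This proves the upper bound.

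### C.2 Lower Bound

Take $v_s$ and $a$ as in Appendix B.2. Put
$$K=\min\{R,\lceil\log_2(2N)\rceil\},\qquad \rho=\sqrt{K/(4eR)}.$$

Bernstein's polynomial inequality states that $|P'(0)|\le K\sup_{[-1,1]}|P|$ when $\deg P\le K$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma$ on $[-1,1]$ with $\|\sigma\|\le K$ and $\int P\,d\sigma=P'(0)$ for all such $P$. Its positive and negative parts have equal mass. Normalizing them gives probability measures $\nu_1$ and $\nu_0$ whose moments of orders $2,\dots,K$ agree and whose means differ by at least $2/K$.

Under prior $b$, independently for each unit, draw $s$ uniformly and $\xi\sim\nu_b$. Put
$$y_r(x)=\mathbf 1\{\zeta_r\le\tfrac12+\rho\,\xi\, v_s(x)\}.$$
Given $(s,\xi)$, these outcomes are stable.

Change the prior one unit at a time. At each step, use as reference the distribution in which that unit reports fresh fair signs $z_r$, while the other units are unchanged. Let $x_r$ be the unit's realized local assignment, and put $\phi_r=2z_rv_s(x_r)\in[-1,1]$. By the factorization, the two densities relative to the reference are $\mathbb E_{s,\xi}\prod_r(1+\rho\xi\phi_r)$. In their difference, the term of degree one cancels by (A2), and those of degrees $2,\dots,K$ cancel by moment matching. The difference is therefore at most
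$$2\sum_{j>K}\rho^j\,\mathbb E_s|e_j(\phi_1,\dots,\phi_R)|$$
in absolute value.

Under the reference distribution and for fixed $s$, the $\phi_r$ are martingale differences. The recursion
$$e_j(\phi_1,\dots,\phi_r)=e_j(\phi_1,\dots,\phi_{r-1})+\phi_r\,e_{j-1}(\phi_1,\dots,\phi_{r-1})$$
then gives $\mathbb E\,e_j^2\le\binom Rj$ by induction. For $j>K$, this is at most $(eR/K)^j$. So each step contributes at most $\sum_{j>K}2^{-j}=2^{-K}$ to the total variation, and contributes zero if $K=R$. The total variation between the two data distributions is at most $1/2$.

The prior means of $\tau$ differ by at least $2a\rho/K\ge c(RK)^{-1/2}$. The prior variances are at most $CK/(RN)$. Since $K^2/N\to0$ uniformly in $R$, Lemma 3 applies for all $N$ above a constant. For smaller $N$, use (A1), whose prior is stable. $\square$

## D Proof of Theorem 3

Drop the indices $i$ and $r$. Put $S=G\cap U$ and $B=|U\setminus G|$. Let $\Omega=\{x\in\{0,1\}^G:|x|=g^H\}$. Inner products and norms on $\Omega$ use the uniform distribution.

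Write $\mathbb E_p$ for expectation under Bernoulli($p$) assignment. For $x\in\Omega$, define
$$h(x;p)=\mathbb E_p[Y\mid T_i=d,T_G=x]=\mathbb E\,f\big(d,g^H,|x_S|+\mathrm{Bin}(B,p)\big).$$
Put $h=h(\cdot\,;1/2)$ and $\dot h=\partial_ph(\cdot\,;1/2)$. Also put $\mu=\mathbb E_{1/2}[Y\mid T_i=d,|T_G|=g^L]$. The vector $\theta=(h,\dot h,\mu)$ is determined by the function $Y(\cdot)$.

By Assumption 2(a), every value of $|T_S|$ that is possible when $|T_G|=g^L$ is also possible when $|T_G|=g^H$. Hence $\langle w_S,1\rangle=1$, and the unit's effect is
$$\ell_S(\theta)=\langle w_S,h\rangle-\mu.\tag{A4}$$

For $j\notin G\cup\{i\}$, let
$$\lambda_j(x)=\mathbb E_{1/2}[Y\mid T_i=d,T_G=x,T_j=1]-\mathbb E_{1/2}[Y\mid T_i=d,T_G=x,T_j=0].$$
This equals $\dot h(x)/B$ if $j\in U$, and zero otherwise.

For $a,b\in G$, let $x^{ab}$ be $x$ with those two coordinates exchanged. Define
$$\nabla_{ab}h(x)=h(x)-h(x^{ab}),\qquad J_{ab}h(x)=(x_a-x_b)\,\frac{h(x)+h(x^{ab})}2.$$
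We need three facts.

**(F1)** If $a$ and $b$ are on the same side of $S$, then $\nabla_{ab}h=0$. The norm $\|\nabla_{ab}h\|$ is the same for all $a\in S$ and $b\notin S$. Both statements hold because $h$ depends only on $|x_S|$.

**(F2)** If $a\in S$, $b\notin S$ and $j\in U\setminus G$, then $\nabla_{ab}h=J_{ab}\lambda_j$. Hence $B\,\nabla_{ab}h=J_{ab}\dot h$.

To see this, put $F(u)=f(d,g^H,u+1)-f(d,g^H,u)$. Suppose $x_a=1$, $x_b=0$ and $|x_S|=k+1$. The left side is $\mathbb E F(k+\mathrm{Bin}(B,\frac12))$. The right side is the average of $\mathbb EF(k+1+\mathrm{Bin}(B-1,\frac12))$ and $\mathbb EF(k+\mathrm{Bin}(B-1,\frac12))$, which is the same number. Exchanging $x_a$ and $x_b$ reverses both signs, and both sides vanish if $x_a=x_b$.

**(F3)** Suppose $\emptyset\ne S\ne G$ and $S'\notin\{S,G\setminus S\}$. Then some $a\in S$ and $b\in G\setminus S$ are on the same side of $S'$. Otherwise $S'$ would separate every such pair, and so would equal $S$ or $G\setminus S$.

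Let $W_{S,B}$ be the linear space of vectors $\theta$ generated by all real-valued $f$.

**Lemma 6.** *If $(S,B)$ and $(S',B')$ are permitted by Assumption 2, then $\ell_S=\ell_{S'}$ on $W_{S,B}\cap W_{S',B'}$.*

*Proof.* There is nothing to prove if $S=S'$. Otherwise we show that $h$ is constant, so that both functionals equal $h-\mu$. This is clear if $S=\emptyset$. Assume $S\neq\emptyset$, and note that $S,S'\ne G$ by Assumption 2(a).

If $S'\ne G\setminus S$, take the pair in (F3). Then $\nabla_{ab}h=0$ by (F1) applied to $S'$.

If $S'=G\setminus S$, then $B,B'\ge1$ by Assumption 2(b). Take $a\in S$ and $b\in S'$. Applying (F2) to both representations gives
$$B\,\nabla_{ab}h=J_{ab}\dot h=-J_{ba}\dot h=-B'\,\nabla_{ab}h,$$
so again $\nabla_{ab}h=0$.

In either case, (F1) now shows that $h$ is invariant under every transposition. It is therefore constant on $\Omega$. $\square$

Theorem 3 follows from Lemma 6 and (A4). $\square$

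## E Proof of Theorem 4

### E.1 Upper Bounds

Fix distinct probabilities $p_0=1/2,p_1,\dots,p_D$ in $[1/4,3/4]$. Since $h(x;p)$ is a polynomial in $p$ of degree at most $D$, the derivative $\dot h(x)$ is a fixed linear combination of the values $h(x;p_k)$.

In each experiment, draw one of these probabilities uniformly and assign treatments independently with that probability. Inverse probability weighting gives bounded vectors $Z_{ir}$ that are independent across $r$ and have mean $\theta_{ir}$. The weights involve only the drawn probability and the treatments of $\{i\}\cup G_i$.

There are finitely many pairs $(S,B)$ with $B\le D$. Lemmas 1 and 6 therefore give a Lipschitz function $\psi_i$ with $\psi_i(\bar\theta_i)=\tau_i$. So $\tilde\tau_i=\psi_i(\bar Z_i)$ has mean squared error at most $C/R$.

If $U_i$ is known, let $\hat\tau_i$ be the Horvitz–Thompson estimator of $\tau_i$ that uses the exposure probabilities of each experiment, given its drawn treatment probability. Its terms are bounded. Conditionally on the drawn probabilities, they are unbiased and independent across experiments. They are also conditionally independent for two units unless their sets $\{i\}\cup G_i\cup U_i$ intersect, which happens for boundedly many units. Lemma 2 gives $\mathcal R\le C\{(m+1)R\}^{-1/2}$.

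For stable outcomes, instead cycle deterministically through $p_0,\dots,p_D$. Each complete cycle gives a bounded unbiased estimate of $\mathbb E\theta_{ir}\in W_{S,B}$. These estimates are independent and identically distributed across cycles, with the same bounded dependence across units. Apply Lemma 5 with $\lfloor R/(D+1)\rfloor$ observations per unit, and use $\operatorname{Var}(\tau)\le C/(NR)$. If there is no complete cycle, report zero.

### E.2 Lower Bounds

Choose distinct units $o_i\notin G_i\cup\{i\}$. They exist by Hall's theorem, because the bipartite graph of allowed pairs has minimum degree at least $N-\Delta-1\ge N/2$.

Restrict $U_i$ to the candidates $U^{(0)}=\{o_i\}$ and $U^{(j)}=\{j,o_i\}$ for $j\in G_i$. Every combination of choices satisfies Assumption 2 and the degree bound. This submodel has the form of Section 3, with $L_i=\{i,o_i\}\cup G_i$. Put
$$v_j(t)=t_j+t_{o_i}\quad(j\in G_i),\qquad v_0(t)=-|t_{G_i}|-n_i\,t_{o_i}.$$
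These functions sum to zero. Under $U^{(j)}$, the function $v_j$ depends only on hidden exposure, so its effect is zero. Under $U^{(0)}$, the effect of $v_0$ is $-(g^H-g^L)$. Thus (A2) holds, and the lower bounds of Appendices B.2 and C.2 apply. $\square$

## F Proof of Theorem 5

### F.1 Construction

Fix a unit and use the notation of Appendix D, with $n=n_i$, $\pi=\pi_i$ and $\kappa=\kappa_i\geq 1$. Put
$$\Lambda=\log(4N^2\,100^n/\alpha),\qquad \epsilon=\sqrt{\Lambda/(R\pi)}.$$
If $\epsilon>1$, set $I_i=[-1,1]$. Assume from now on that $\epsilon\le1$.

Let $H_S$ be the space of functions on $\Omega$ that depend only on $|x_S|$. Its dimension is at most $n$. For each pair $S,S'\subset G$, choose a $1/2$-net of the unit sphere of $H_S+H_{S'}$ with at most $5^{2n}$ points. The union $\mathcal V$ of these nets has at most $100^n$ points. For $v\in\mathcal V$, let $v^*$ be $v$ truncated to $[-1/\epsilon,1/\epsilon]$.

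Estimate $\langle\bar h,v^*\rangle$ by
$$\frac1R\sum_r\frac{\mathbf 1\{T_{r,i}=d,\ |T_{r,G}|=g^H\}}{\Pr_{1/2}(T_i=d,\ |T_G|=g^H)}\;v^*(T_{r,G})\,Y_{ir}.$$
Estimate $\langle\bar\lambda_j,v^*\rangle$ by the same expression with the extra factor $2(2T_{r,j}-1)$. Estimate $\bar\mu$ by inverse probability weighting.

Call a pair $(U,f)$ *compatible* if it satisfies Assumption 2, $f$ takes values in $[0,1]$, and its values of $\langle h,v^*\rangle$, $\langle\lambda_j,v^*\rangle$ and $\mu$ are all within $6\epsilon$ of these estimates. Let $I_i$ be the smallest closed interval containing the effects of all compatible pairs, or $\{0\}$ if there are none. Report the interval $N^{-1}\sum_iI_i$.

### F.2 Coverage

All the estimates are unbiased. Their summands are independent across experiments, bounded by $2/(\pi\epsilon)$ in absolute value, and have second moment at most $4/\pi$. By Bernstein's inequality, each estimate errs by more than $(\sqrt8+8/3)\epsilon<6\epsilon$ with probability at most $2e^{-\Lambda}$.

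There are at most $2N\cdot100^n$ estimates for each unit. Hence, with probability at least $1-\alpha$, the true pair $(U_i,\bar f_i)$ is compatible for every unit with $\epsilon\le1$. Its effect is $\tau_i$, so the reported interval covers $\tau$.

### F.3 Length

Take two compatible pairs, and mark the second with primes. Let $\varphi$ be $h-h'$ or $\lambda_j-\lambda_j'$. Then $\varphi\in H_S+H_{S'}$ and $|\varphi|\le2$. Since $|v-v^*|\le\epsilon v^2/4$, every $v\in\mathcal V$ satisfies
$$|\langle\varphi,v\rangle|\le12\epsilon+\epsilon/2.$$
The net property gives $\|\varphi\|\le\eta$, where $\eta=25\epsilon$. Also $|\mu-\mu'|\le\eta$.

If $S=S'$, then (A4) shows that the two effects differ by at most $(\kappa+1)\eta$.

Now suppose $S\ne S'$. We claim that $\|\nabla_{ab}h\|\le2\eta$ for all $a,b\in G$. By (F1), it suffices to treat $S\neq\emptyset$ and one pair $a\in S$, $b\notin S$.

- If $S'\ne G\setminus S$, take the pair in (F3). Then $\nabla_{ab}h=\nabla_{ab}(h-h')$, which proves the claim.
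- If $S'=G\setminus S$, choose $j\in U\setminus G$ and put $\beta=\mathbf 1\{j\in U'\}$. By (F2),
$$\nabla_{ab}h+\beta\,\nabla_{ab}h'=J_{ab}(\lambda_j-\lambda_j').$$
The right side has norm at most $\eta$. Since $\|\nabla_{ab}(h-h')\|\le2\eta$, we get $(1+\beta)\|\nabla_{ab}h\|\le(1+2\beta)\eta$, which proves the claim.

The operator $\sum_{a<b}\nabla_{ab}$ on $\Omega$ has spectral gap $n$ (Diaconis and Shahshahani 1987). Equivalently,
$$\|h-\langle h,1\rangle\|^2\le\frac1{2n}\sum_{a<b}\|\nabla_{ab}h\|^2.$$
At most $n^2/4$ terms are nonzero, so the right side is at most $n\eta^2/2$. By symmetry, the same bound holds for $h'$.

Using (A4) and $\langle w_S,1\rangle=\langle w_{S'},1\rangle=1$, the two effects differ by at most
$$2\kappa\eta\sqrt{n/2}+2\eta\le100\,\kappa\sqrt n\,\epsilon.$$
This bounds the length of $I_i$ in all cases. Averaging over units completes the proof. $\square$

## G Proof of Theorem 6

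Take $o_i$ as in Appendix E.2. We define two priors under which units are independent and outcomes do not depend on $r$.

Under the first, draw $j$ uniformly from $G_i$ and put
$$U_i=\{j,o_i\},\qquad Y_{ir}(t)=\frac{t_j+t_{o_i}}2.$$
Then $\tau=0$.

Under the second, draw a threshold $k$ uniformly from $\{1,\dots,n_i\}$ and put
$$U_i=\{o_i\},\qquad Y_{ir}(t)=\frac{\mathbf 1\{|t_{G_i}|\ge k\}+t_{o_i}}2.$$
Then $\mathbb E\tau=\gamma$, where $\gamma=(2N)^{-1}\sum_i(g^H-g^L)/n_i$.

Fix assignments $t_1\le\dots\le t_R$. The sequences $(t_{r,j})_r$ and $(\mathbf 1\{|t_{r,G_i}|\ge k\})_r$ are both binary and nondecreasing. In each, the $r$th term equals one with probability $|t_{r,G_i}|/n_i$. The distribution of a nondecreasing binary sequence is determined by these probabilities, so the two sequences have the same distribution.

By the factorization, every adaptive rollout yields the same data distribution under both priors. In particular, $\mathbb E|\hat\tau|$ is the same under both. The two mean absolute errors therefore sum to at least $\gamma$, and one of them is at least $\gamma/2$. $\square$
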